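# The Limits of Chainworld Planning When Disengagement Takes Two Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that helps people through frictionful tasks can personalize quickly by treating each person as a *chainworld*, a one-dimensional model of progress. Nofshin et al. proved that this loses nothing in multi-chain worlds whose disengagement chains have length 2. We show how far that reduction extends.

We consider humans who plan optimally, share their transitions, and differ in rewards and discount. The AI arranges the states on one line for everyone, and uses a policy with at most $W$ windows for each person. Take the AI objective and the reward and discount ranges of Nofshin et al., and fix any bound $L\ge3$ on the length of the disengagement chains. In the worst case over worlds and start distributions, the best achievable regret is
$$\exp\big(-\Theta(\sqrt{\ln W\,\ln\ln W})\big),$$
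which decays more slowly than every power of $W$. Already at length 3, zero regret can require $|\mathcal S|^{1-o(1)}$ windows on $|\mathcal S|$ states. For an adversarially chosen population, a bounded number of windows gains almost nothing over always intervening. Finally, when all parameters are part of the input, finding the exactly optimal intervention for one known human is #P-hard.

## 1 Introduction

In Behavior Model Reinforcement Learning (BMRL) [1], a person working toward a distant goal plans in a Markov Decision Process (MDP). An AI agent helps by briefly changing the parameters of that MDP. A patient in physical therapy (PT), for example, may receive a badge that lightens today's session, or a prompt that makes them weigh the future more. Data on any one patient are scarce, so the AI plans with a small stand-in, the chainworld. The justification is *AI equivalence*: after a mapping of states, some richer human models have the same optimal AI policy as a chainworld.

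One such family is the *multi-chain worlds*, in which pain, low motivation and other factors each advance along their own chain toward disengagement. Equivalence is proved in [1] for chains of length 2, where a factor ends the therapy without warning. The next case is length 3, where pain first flares up and later becomes unbearable. Can the states still be placed on one line?

For a single known human, the answer is trivially yes: solve the AI's problem and sort the states by their optimal action. To help with personalization, however, the mapping must be available *before* the human is known. We therefore ask for one mapping that serves a population. We also allow any number $W$ of policy windows, so that our lower bounds cover richer stand-ins than the chainworld.

In this paper, we prove four results about optimally planning humans with shared transitions. The first three use the AI objective from the experiments of [1]. The first two also use the uniform reward and discount ranges of those experiments.

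1. With $C$ chains of length 3 and $2^C$ states, exact equivalence can require $2^{C-O(\sqrt{C\ln C})}$ windows.
2. For each fixed length bound $L\ge3$, the worst-case regret with $W$ windows is $\exp(-\Theta(\sqrt{\ln W\ln\ln W}))$. It falls to $O(W^{-1/2})$ if everyone has the same discount.
3. For a suitably chosen finite population, even $2^{o(\sqrt C)}$ windows recover almost none of the value of personalization.
4. With general parameters given in binary, the exact optimal AI action for one known human is #P-hard to compute at length 3.

## 2 Related Works

*Simple models of humans in frictionful tasks.* Intervention windows appear in Shin et al. [2]. Nofshin et al. [1] introduce AI equivalence and give sufficient conditions for it. For multi-chain worlds, they treat length 2 and a deterministic variant with one disengagement chain and a rest action. Models outside these conditions are studied there by simulation. We know of no earlier quantitative lower bound for a state mapping shared across humans in BMRL.

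*State abstraction.* Bisimulation [3] and policy-preserving abstractions [4] merge the states of one MDP, and recent work does so under a budget on the number of abstract states [5]. Abel et al. [6] study abstractions shared by a distribution of tasks. Any shared abstraction with $W$ states gives policies with $W$ windows, so our regret lower bounds apply to these as well. Orders in which every set of a family has few alternations were studied by Chazelle and Welzl [7]. The step from pairwise separation to many alternations is standard in that literature.

*Covers of families of distributions.* The closest techniques concern sums of independent variables [8, 9]. For sums of $n$ indicators, Diakonikolas, Kane and Stewart [9] obtain the tight cover size $n\exp(\Theta(\ln^2(1/\varepsilon)))$. We borrow two of their ideas: rounding the Taylor coefficients of a logarithm, and inverting the map from parameters to probabilities. Our variables are minima rather than sums, and the rate differs. Our lower bound must also separate *all subsets of one fixed collection* of variables. Covers of unrestricted Laplace transforms are studied in [10].

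## 3 Shared Progress Maps in BMRL

### 3.1 The human agent

We use the multi-chain worlds from the main text of [1], with positions counted from the end of each chain.

**Definition 1 (Multi-chain world).** A world has a goal chain and $C$ disengagement chains. Each disengagement chain has length at most $L$.

- *States.* A non-terminal state is $(n,x)$. Here $n\in\{1,\dots,N\}$ is the number of steps left to the goal, and $x_c\in\{1,\dots,L-1\}$ is the number left on chain $c$. We call $x$ the *configuration*.
- *Working* gives reward $r_b$ and decreases $n$ by one with probability $p_0>0$.
- *Skipping* gives reward $0$ and decreases each $x_c$ by one, independently, with probability $p_c>0$.
- *Termination.* The task ends with reward $r_g$ when $n=0$, and with reward $r_d$ when some $x_c=0$. We assume $r_g>r_d\ge0$.

A human is a parameter vector $\theta=(r_b,r_g,r_d,\gamma)$, where $\gamma$ is the discount. All humans in a world share its transition probabilities. The *standard population* is uniform on the ranges used in [1, Appendix D]:
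$$\Theta=[-1,-0.2]\times[5,15]\times[0,1]\times[0.01,0.99].$$

### 3.2 The AI agent

At each step the AI does nothing (action $0$), raises the discount to $\min\{1,\gamma+\Delta_\gamma\}$ (action $a_\gamma$), or lightens the burden to $r_b+\Delta_b$ (action $a_b$). The human takes the optimal action of the modified MDP, and the parameters then revert.

Except in Section 5.4, we use the *standard AI* of [1, Appendix D]. It has $\Delta_\gamma=0.3$, $\Delta_b=0.4$ and discount $0.99$. It receives $-1$ for an intervention, $-0.5$ for any other step, $1$ at the goal and $-50$ at disengagement. Terminal rewards are collected once. We omit the human's previous action from the AI's state, since it has no effect on what follows.

### 3.3 Windows and regret

**Definition 2 (Progress map).** A progress map is a linear order of the non-terminal states. An AI policy has *$W$ windows* if the order can be cut into at most $W$ intervals with a constant action on each.

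Any mapping into a chainworld gives a progress map: order the states by their images and break ties arbitrarily. The three-window policies of [1] then have $O(1)$ windows in our count, which distinguishes the two interventions.

**Definition 3 (Regret).** Given a world, a population of humans and a start distribution $\mu$, let
$$\mathrm{Reg}(W)=\min_{\text{progress map}}\ \mathbb E_\theta\ \min_{\pi\text{ with }W\text{ windows}}\ \mathbb E_{s\sim\mu}\big[V^*_{AI,\theta}(s)-V^\pi_{AI,\theta}(s)\big].$$
Let $R_L(W)$ be the supremum of $\mathrm{Reg}(W)$ over all worlds with length bound $L$ and all $\mu$, for the standard AI and the standard population.

The policy is chosen with full knowledge of $\theta$. Thus no amount of data on the individual can remove this regret.

## 4 One Chainworld per Configuration

Let $\tau_x$ be the time to disengagement for a human who always skips, and let $S_x(t)=\Pr(\tau_x>t)$. For $\gamma<1$, define
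$$\varphi_x(\gamma)=\mathbb E\,\gamma^{\tau_x}=1-(1-\gamma)\sum_{t\ge0}\gamma^tS_x(t),\tag{1}$$
and set $\varphi_x(1)=1$. Always skipping is worth $V^d(x)=r_d\varphi_x(\gamma)$. Always working is worth $V^g(n)$, where
$$V^g(0)=r_g,\qquad V^g(n)=\frac{r_b+\gamma p_0V^g(n-1)}{1-\gamma(1-p_0)}.\tag{2}$$

**Lemma 1 (Human policies).** *For any $r_b\in\mathbb R$ and $\gamma\in(0,1]$, it is optimal to work exactly when $V^g(n)>V^d(x)$. For each $x$, the levels $n$ at which this holds form an initial segment.*

As in [1], humans follow this rule, which also settles ties.

**Lemma 2 (AI policies).** *For every human, the standard AI has an optimal policy that, for each fixed $x$, has at most three windows in $n$.*

The proofs are in Appendix A. At length 2 there is only one configuration, so $R_2(3)=0$, in agreement with [1]. In general, $3(L-1)^C$ windows suffice. The question is how many configurations can share a chainworld.

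## 5 Theoretical Analysis: How Many Windows Are Enough?

### 5.1 Exact equivalence

**Theorem 1 (Length 3 admits almost no compression).** *For every sufficiently large $C$, there is a world with $C$ disengagement chains of length 3 and $2^C$ non-terminal states with the following property. For the standard AI, the standard population and a uniform start,*
$$\mathrm{Reg}(W)\ge\tfrac15\big(\lambda-W2^{-C}\big)\quad\text{for all }W,\qquad\text{where }\lambda=\exp\big(-O(\sqrt{C\ln C})\big).$$
*In particular, zero regret requires $W\ge2^{C-O(\sqrt{C\ln C})}$.*

The proof is in Appendix B.3. One window per state always suffices, so the leading term of the exponent is optimal. The world needs no fine tuning. We draw its probabilities at random from intervals inside $[1/(4C),1/C]$, and the draw succeeds with probability $1-o(1)$.

### 5.2 Approximate equivalence

**Theorem 2 (Tight regret rate).** *Fix $L\ge3$. There are constants $a,a_L>0$, with $a$ independent of $L$, such that for all sufficiently large $W$,*
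$$\exp\big(-a\sqrt{\ln W\ln\ln W}\big)\ \le\ R_L(W)\ \le\ \exp\big(-a_L\sqrt{\ln W\ln\ln W}\big).$$

The proof is in Appendices B.3 and C. Equivalently, guaranteeing regret $\varepsilon$ takes
$$(1/\varepsilon)^{\Theta\left(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\right)}$$
windows. This number does not depend on how many factors lead to disengagement, or on the length of the therapy. It does grow faster than every polynomial in $1/\varepsilon$.

**The slow rate comes from differences in discounting.** Patients with the same discount rank configurations in the same way, by $\varphi_x(\gamma)$. Patients with different discounts need not.

**Proposition 1 (Shared discount).** *Modify the standard population by fixing $\gamma$ at any one value. For the standard AI, $\mathrm{Reg}(W)=O(W^{-1/2})$, uniformly over all multi-chain worlds and start distributions.*

The proof is in Appendix C.3.

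### 5.3 Populations for which personalization is lost

The upper bound in Theorem 2 uses the fact that the standard population is spread out. Without this, the regret can stay near that of the "always $\gamma$" baseline of [1].

**Theorem 3 (Almost no gain over always intervening).** *For every $k\ge1$, there are a world with $2k^2$ disengagement chains of length 3, a set of $k$ humans in $\Theta$, and $2^k$ start states with the following properties. Draw the human and the start uniformly, and use the standard AI. Always playing $a_\gamma$ has regret $1/4$, while*
$$\mathrm{Reg}(W)\ge0.499\left(\frac12-\sqrt{\frac{\ln(kW)}{2k}}\right).$$
*The same bound, with $d\ln(k+1)$ in place of $\ln(kW)$, holds for an AI that describes states by any $d$ shared real features and intervenes when a human-specific affine function of them is positive.*

The proof is in Appendix B.4. With $W=2^{o(k)}$ windows, the AI closes at most $0.2\%+o(1)$ of the gap between the baseline and the oracle. Replacing one progress coordinate by any fixed number of linearly combined coordinates does no better.

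### 5.4 Mappings tailored to one human

A mapping built for one known human avoids the bounds above. It may, however, be intractable to compute.

**Theorem 4 (Hardness for one human).** *Suppose the input specifies a multi-chain world with chains of length 3, a human, the intervention effects, and the AI's rewards and discount, all as rationals in binary. Computing an optimal AI action at a given state is #P-hard under polynomial-time Turing reductions. This holds even when $N=1$, both discounts are $1/2$, and the optimal action is unique.*

The proof is in Appendix D. An explicitly given chainworld can be solved by linear programming. So, unless #P can be computed in polynomial time, no polynomial-time procedure outputs an AI-equivalent chainworld together with the image of a given state. The human's own problem remains easy: by (4) below, the sum in (1) is a geometric series weighted by a polynomial of degree at most $C$.

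## 6 Conclusion and Future Work

Length 2 is the largest length at which the chainworld reduction holds for all multi-chain worlds under a shared mapping. For every fixed larger length, we determined the best regret with $W$ windows, up to a constant in the exponent, for the standard AI and population.

Our analysis has limitations. The rates are asymptotic, and they do not say that chainworlds perform poorly on small instances. The regret lower bounds need patients to start in varied configurations: with one common configuration, Lemma 2 gives zero regret. The upper bounds assume shared transitions, whereas the experiments in [1] also vary them. Theorem 3 uses humans who are very close to indifferent, and Theorem 4 concerns exact optimization with exponentially small probabilities.

We leave open the rate for chains of unbounded length and the rate for humans who choose actions by softmax.

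## References

[1] E. Nofshin, S. Swaroop, W. Pan, S. Murphy, F. Doshi-Velez. Reinforcement learning interventions on boundedly rational human agents in frictionful tasks. AAMAS, 2024. arXiv:2401.14923.

[2] E. Shin, S. Swaroop, W. Pan, S. Murphy, F. Doshi-Velez. Modeling mobile health users as reinforcement learning agents. arXiv:2212.00863, 2022.

[3] R. Givan, T. Dean, M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147, 2003.

[4] L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. ISAIM, 2006.

[5] X. Yang, F. Cho, I. Chades. Windowed A-K-MDP. arXiv:2609.13676, 2026.

[6] D. Abel, D. Arumugam, L. Lehnert, M. Littman. State abstractions for lifelong reinforcement learning. ICML, 2018.

[7] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4, 1989.

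[8] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields* 162, 2015.

[9] I. Diakonikolas, D. Kane, A. Stewart. Optimal learning via the Fourier transform for sums of independent integer random variables. COLT, 2016. arXiv:1505.00662.

[10] F. Gao, W. Li, J. Wellner. How many Laplace transforms of probability measures are there? *Proceedings of the AMS* 138, 2010.

[11] T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

[12] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[13] M. Dyer, A. Frieze. On the complexity of computing the volume of a polyhedron. *SIAM Journal on Computing* 17, 1988.

## Appendix A: Optimal policies in multi-chain worlds

### A.1 Proof of Lemma 1

By (2), $V^g$ is an orbit of an increasing map, so it is monotone in $n$. Also $V^g(0)>r_d\ge V^d(x)$. This gives the claim about initial segments.

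Skipping leads to a configuration $x'\le x$. Coupling the chain advances gives $\tau_{x'}\le\tau_x$, and hence $V^d(x')\ge V^d(x)$. Here $V^d=r_d$ at disengagement.

We check that $V=\max\{V^g,V^d\}$, with the given terminal values, solves the Bellman equation. Let $e=|V^g(n)-V^d(x)|$.

- Suppose $V^g(n)>V^d(x)$. Then $V(n-1,x)=V^g(n-1)$, so working is worth $V^g(n)$. After a skip, $V(n,x')\le V^d(x')+e$. So skipping is worth at most $V^d(x)+\gamma e\le V^g(n)$.
- Suppose $V^g(n)\le V^d(x)$. Then $V(n,x')=V^d(x')$, so skipping is worth $V^d(x)$. In this case $V^g$ is decreasing, so $V(i,x)\le V^g(i)+e$ for $i\in\{n-1,n\}$. So working is worth at most $V^g(n)+\gamma e\le V^d(x)$.

The state space is finite and every policy terminates almost surely. The solution is therefore unique, even for $\gamma=1$. ∎

### A.2 Proof of Lemma 2

Add 50 to all AI values. Since $(1-0.99)\cdot50=0.5$, we obtain an equivalent problem in which action $0$ is free, an intervention costs $1/2$, the goal pays 51 and disengagement pays 0. We use this normalization in Appendices A–C.

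Fix a human and a nonempty set $X$ of configurations. An AI action *succeeds* at level $n$ if it makes the human work at $(n,x)$ for every $x\in X$. Let $\kappa_X(n)\in\{0,\frac12,\infty\}$ be the least cost of a successful action. By Lemma 1, each action succeeds on an initial segment of levels, so $\kappa_X$ is nondecreasing. Put $w=0.01+0.99p_0$ and $\beta=0.99p_0/w\le0.99$, and define
$$U_X(0)=51,\qquad U_X(n)=\beta U_X(n-1)-\kappa_X(n)/w.\tag{3}$$

The *escort policy* on $X$ intervenes exactly when $\kappa_X(n)=\frac12$ and $U_X(n)>0$. It uses the intervention that succeeds on the longer segment. The levels with $\kappa_X=0$ form an initial segment, and so do those with $U_X>0$. The escort policy therefore has at most three windows in $n$. Lemma 2 follows from the next lemma by taking singletons.

**Lemma 3.** *Partition the configurations, and let $\pi$ use the escort policy on each part. For $x$ in a part $X$,*
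$$V^\pi_{AI}(n,x)\ge\max\{U_X(n),0\},\qquad V^*_{AI}(n,x)=\max\{U_{\{x\}}(n),0\}.$$

*Proof.* If $U_X(n)>0$, the human works until the goal and $x$ never changes. The value is then $U_X(n)$. Otherwise, $\pi$ pays nothing until the task ends or it reaches a state of the first kind. Its value is then nonnegative. This proves the first claim, and gives "$\ge$" in the second.

Let $F(n,x)=\max\{U_{\{x\}}(n),0\}$, with $F=0$ at disengagement. It remains to show that no action has one-step lookahead value above $F(n,x)$.

If $x'\le x$, then $\kappa_{\{x'\}}\ge\kappa_{\{x\}}$, so $F(n,x')\le F(n,x)$. An action followed by a skip is thus worth at most $0.99F(n,x)$. An action followed by work is worth at most
$$-\kappa_{\{x\}}(n)+0.99p_0F(n-1,x)+(1-w)F(n,x).$$
The first two terms sum to $wU_{\{x\}}(n)$ if $U_{\{x\}}(n-1)>0$, and to at most $0$ otherwise. In both cases the total is at most $F(n,x)$. ∎

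## Appendix B: Lower bounds

Throughout this appendix, $N=1$, $p_0=1$, and every disengagement chain has length 3 and $p_c<1$. We identify a state with the set $A=\{c:x_c=2\}$. Write $\rho_c=p_c/(1-p_c)$. Chain $c$ survives $t$ skips with probability $(1-p_c)^t(1+t\rho_c)$ if $c\in A$, and with probability $(1-p_c)^t$ otherwise. Hence
$$S_A(t)=Q^tP_A(t),\qquad Q=\prod_c\frac1{1+\rho_c},\qquad P_A(t)=\prod_{c\in A}(1+t\rho_c).\tag{4}$$

### B.1 The cost of a wrong decision

Let $h_\theta(A)\in\{0,1\}$ indicate that the unaided human skips:
$$h_\theta(A)=\mathbb I\{r_b\le r_d\varphi_A(\gamma)-\gamma r_g\}.\tag{5}$$
A policy is *wrong* at $A$ if it intervenes when $h_\theta(A)=0$, or does nothing when $h_\theta(A)=1$.

**Lemma 4.** *For $\theta\in\Theta$, a policy that is wrong at $A$ has regret at least $0.499$ from $A$. Always playing $a_\gamma$ has regret $(1-h_\theta(A))/2$.*

*Proof.* Under $a_\gamma$, the discount is some $\gamma'\ge0.31$. Since $\tau_A\ge1$, we have $\varphi_A(\gamma')\le\gamma'$. Thus $V^g-V^d\ge-1+4\gamma'>0$, and the human works. Playing $a_\gamma$ is therefore worth $49.99$, and Lemma 3 gives $V^*_{AI}(A)=50.49-h_\theta(A)/2$.

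If $h_\theta(A)=0$, any intervention is worth at most $49.99$ and loses at least $1/2$. If $h_\theta(A)=1$, doing nothing leads to a skip. As in Lemma 3, this is worth at most $0.99\cdot49.99$, a loss of at least $0.4999$. ∎

### B.2 A world in which all states are distinguishable

**Lemma 5.** *Let $C$ be large, $k=\lceil\sqrt{C/\ln C}\rceil$ and $\delta=C^{-5k}$. Draw $u_c$ independently and uniformly from $[C+2c,\,C+2c+1]$, and set $\rho_c=1/u_c$. With probability $1-o(1)$, all distinct $A,A'$ satisfy*
$$\max_{1\le t\le k}|\ln P_A(t)-\ln P_{A'}(t)|\ge\delta.$$

*Proof.* Call a pair *bad* if it violates the inequality. Common factors cancel, so it suffices to consider disjoint pairs with $|A|\ge\max\{|A'|,1\}$. Let $j=\min\{k,|A|\}$. Choose $H\subseteq A$ of size $j$, and condition on all $u_c$ with $c\notin H$.

Suppose two values $u,\tilde u$ of the remaining coordinates both make the pair bad. Let $P_H,\tilde P_H$ be the corresponding polynomials. At $t=0,\dots,j$, their logarithms differ by less than $2\delta$, and both are at most $(1+k/C)^k\le e$. So $|P_H(t)-\tilde P_H(t)|\le6\delta$ at these points.

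Fix $c\in H$, and note that $P_H(-u_c)=0$ and $u_c\le4C$. Lagrange interpolation of $P_H-\tilde P_H$ at $0,\dots,j$ gives
$$|\tilde P_H(-u_c)|\le6\delta(5C)^j\sum_{i=0}^j\frac1{i!\,(j-i)!}\le12\delta(5C)^j.$$
Different sampling intervals are at distance at least 1, so
$$|\tilde P_H(-u_c)|=\prod_{c'\in H}\frac{|\tilde u_{c'}-u_c|}{\tilde u_{c'}}\ge|\tilde u_c-u_c|\,(4C)^{-j}.$$
For $C\ge240$, it follows that $|\tilde u_c-u_c|\le12\delta(20C^2)^j\le C^{-2k}$. The bad values thus lie in a box of volume at most $C^{-2kj}$, and this bounds the probability that the pair is bad.

There are at most $3^C$ disjoint pairs in total, and at most $(C+1)^{2j}$ with $|A|=j$. Since $k^2\ln C\ge C$, some pair is bad with probability at most
$$3^Ce^{-2C}+\sum_{j\ge1}\big((C+1)^2C^{-2k}\big)^j=o(1).\qquad∎$$

Fix a world that satisfies Lemma 5.

**Lemma 6.** *For the standard population, all distinct $A,A'$ satisfy $\Pr_\theta[h_\theta(A)\ne h_\theta(A')]\ge\lambda$, where $\lambda=\exp(-O(\sqrt{C\ln C}))$.*

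*Proof.* Let $g(z)=\sum_t(S_A(t)-S_{A'}(t))z^t$. Its coefficients are bounded by 1, so $|g|\le2$ on $|z|\le1/2$. We have $Q\ge1/e$ and $P_A,P_{A'}\ge1$. By Lemma 5, some coefficient of index at most $k$ therefore has size at least $e^{-k}\delta$. Cauchy's estimate gives
$$\max_{|z|=0.02}|g(z)|\ge(50e)^{-k}\delta.$$

We use the two-constants theorem [11, §4.3]. Suppose $f$ is holomorphic on a bounded domain, continuous on its closure, and bounded by 1. If $|f|\le m$ on a Borel subset $E$ of the boundary, then $|f(z)|\le m^{\omega(z)}$, where $\omega(z)$ is the harmonic measure of $E$.

Let $I=[0.04,0.05]$. Apply the theorem to $g/2$ on $\{|z|<1/2\}\setminus I$, with $E=I$. The harmonic measure of a segment is positive and continuous, so it is at least an absolute constant $\omega_0>0$ on $|z|=0.02$. Hence
$$M:=\max_I|g|\ge2\big((50e)^{-k}\delta/2\big)^{1/\omega_0}=\exp\big(-O(\sqrt{C\ln C})\big).$$
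On $I$ we have $|g'|\le2$ and $M\le2$. So $|g|\ge M/2$ on a subinterval of length at least $M/400$, and $\int_I|g|\ge M^2/800$.

Condition on $\gamma\in I$, $r_g\in[10,12]$ and $r_d\in[0.1,0.2]$, an event of constant probability. The thresholds for $r_b$ in (5) then lie in $[-0.6,-0.2]$, inside the range of $r_b$. By (1), the thresholds for $A$ and $A'$ differ by $r_d(1-\gamma)|g(\gamma)|$. So $r_b$ falls between them with probability at least $0.1|g(\gamma)|$. Averaging over $\gamma\in I$ proves the lemma. ∎

### B.3 Proof of Theorem 1 and the lower bound in Theorem 2

Fix any order of the $2^C$ states. By Lemma 6, the expected number of adjacent pairs on which $h_\theta$ changes is at least $\lambda(2^C-1)$. A policy with $W$ windows changes on at most $W-1$ adjacent pairs. Every other change of $h_\theta$ has a wrong endpoint, and each state lies in at most two adjacent pairs.

The expected number of wrong states is therefore at least $(\lambda2^C-W)/2$. Lemma 4 now gives Theorem 1.

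For Theorem 2, take $C=\lceil2\log_2W\rceil$. Then $W2^{-C}\le1/W$, while $\lambda=\exp(-O(\sqrt{\ln W\ln\ln W}))$. So $R_L(W)\ge\lambda/10$ for large $W$. ∎

### B.4 Proof of Theorem 3

**The world.** Index the chains by $(i,j,\pm)$ with $i,j\in\{1,\dots,k\}$. Set $\rho_{i,j,\pm}=j\pm\eta v_{ij}$, where the matrix $v$ and a small $\eta>0$ are chosen below. For $\sigma\in\{\pm1\}^k$, the start state $A_\sigma$ consists of the chains $(i,j,\sigma_i)$.

At $\eta=0$, all these states have the same functions $S^0>0$ and $\varphi^0$. The factor $Q$ in (4) is even in $\eta$. So for fixed $\gamma\in I$,
$$\varphi_{A_\sigma}(\gamma)=\varphi^0(\gamma)+\eta\sum_{i,j}\sigma_iv_{ij}D_j(\gamma)+O(\eta^2),\qquad D_j(\gamma)=-(1-\gamma)\sum_{t\ge0}\gamma^tS^0(t)\frac t{1+jt}.$$

The rational functions $t/(1+jt)$ have distinct poles, so they are linearly independent as sequences. Hence the analytic functions $D_1,\dots,D_k$ are linearly independent on $I$. We can thus choose $\gamma_1,\dots,\gamma_k\in I$ that make the matrix $(D_j(\gamma_l))_{j,l}$ invertible. Let $v$ be its inverse. Then
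$$\varphi_{A_\sigma}(\gamma_l)=\varphi^0(\gamma_l)+\eta\sigma_l+O(\eta^2).$$

**The humans.** Human $l$ has discount $\gamma_l$, $r_g=10$, $r_d=0.1$ and $r_b=0.1\varphi^0(\gamma_l)-10\gamma_l$. These parameters lie in $\Theta$. For small $\eta$, (5) shows that human $l$ skips unaided at $A_\sigma$ exactly when $\sigma_l=+1$. By Lemma 4, always playing $a_\gamma$ has regret $1/4$.

**The bound.** Let $y_l(\sigma)=+1$ if the policy for human $l$ intervenes at $A_\sigma$, and $-1$ otherwise. Suppose the vector $y(\sigma)$ takes at most $Y$ values. For each fixed $y$, the variable $\langle y,\sigma\rangle$ is sub-Gaussian with variance factor $k$. The expected maximum of $Y$ such variables is at most $\sqrt{2k\ln Y}$ [12, §2.5]. The fraction of wrong decisions is therefore
$$\frac12-\frac{\mathbb E\langle y(\sigma),\sigma\rangle}{2k}\ge\frac12-\sqrt{\frac{\ln Y}{2k}}.$$

Under a shared order, the $k$ policies have at most $k(W-1)$ breakpoints in total, so $Y\le kW$. With $d$ features, $k$ open halfspaces produce at most $\sum_{i\le d}\binom ki\le(k+1)^d$ patterns. Lemma 4 completes the proof in both cases. ∎

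## Appendix C: Upper bounds

### C.1 Merging similar configurations

For a set $X$ of configurations, let $\operatorname{osc}_X(\gamma)=\max_{x,x'\in X}|\varphi_x(\gamma)-\varphi_{x'}(\gamma)|$. Let $\gamma^{(a)}$ be the human's discount under AI action $a$.

**Lemma 7.** *Consider the standard population, possibly with $\gamma$ fixed. Suppose the configurations are partitioned into $K$ parts, with $\mathbb E_\theta\operatorname{osc}_X(\gamma^{(a)})\le\varepsilon$ for every part $X$ and action $a$. Then $\mathrm{Reg}(3K)=O(\varepsilon)$, with an absolute constant.*

*Proof.* Order the states by part and then by $n$. For each human, use the escort policy on each part. This policy has at most $3K$ windows.

Fix a start $(n,x)$ with $x\in X$, and let $E_i$ be the event that $\kappa_X(i)\ne\kappa_{\{x\}}(i)$. We claim that the regret is at most
$$51\sum_{i=0}^{n-1}0.99^i\,\mathbb I\{E_{n-i}\}.\tag{6}$$
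If $E_n$ holds, Lemma 3 bounds the regret by 51. If both costs at level $n$ are infinite, the regret is zero. Otherwise both costs are finite at every level up to $n$. They then differ by at most $1/2$ at each level, and (6) follows from (3), Lemma 3 and $w\ge0.01$.

On $E_i$, some action $a$ makes the human work at $(i,x)$ but not at all configurations in $X$. For the parameters modified by $a$, this means
$$r_d\,\varphi_x(\gamma^{(a)})<V^g(i)\le r_d\max_{x'\in X}\varphi_{x'}(\gamma^{(a)}).$$
By (2), $V^g(i)$ is affine in $r_b$ with slope at least 1. Given the other parameters, $r_b$ must therefore lie in an interval of length at most $\operatorname{osc}_X(\gamma^{(a)})$. Its density is $1.25$ and there are three actions, so $\Pr(E_i)\le3.75\varepsilon$. Taking expectations in (6) finishes the proof. ∎

### C.2 Counting survival functions

**Lemma 8.** *Fix $L$, let $\varepsilon$ be sufficiently small, and put $\ell=\ln(1/\varepsilon)$ and $T=\lceil1/\varepsilon\rceil$. The configurations of any world with length bound $L$ can be partitioned into $\exp(O_L(\ell^2/\ln\ell))$ parts such that $|S_x(t)-S_{x'}(t)|\le\varepsilon$ for all $t\le T$ whenever $x,x'$ share a part.*

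*Proof.* We give each configuration a label and partition by labels.

**The relevant times.** The label first records the largest $m\le T$ with $S_x(m)\ge\varepsilon$. For $m<t\le T$, any two survival functions with this label are both below $\varepsilon$. So only $t\le m$ matters. If $m<L$, we also record $\lfloor S_x(t)/\varepsilon\rfloor$ for each $t\le m$, which takes $\exp(O_L(\ell))$ labels. From now on, assume $m\ge L$.

Write $S_x=\prod_cs_c$, where $s_c(t)=\Pr(\mathrm{Bin}(t,p_c)<x_c)$. The first $m$ steps contain $x_c$ disjoint blocks of length at least $m/(2L)$. Chain $c$ advances in a given block with probability at least $\min\{1,mp_c\}/(4L)$, and it reaches its end if it advances in every block. Also $\sum_c(1-s_c(m))\le-\ln S_x(m)\le\ell$. Together these give
$$\sum_c\min\{1,mp_c\}^{x_c}\le(4L)^L\ell.\tag{7}$$

**Fast chains.** Put $\alpha=1/(2L)$, and call chain $c$ *fast* if $mp_c>\ell^{-\alpha}$. In a given world, the set of fast chains depends only on $m$. Each contributes at least $\ell^{-1/2}$ to (7), so there are $O_L(\ell^{3/2})$ of them. The label records their positions exactly.

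**Slow chains.** For each remaining chain, extend $s_c$ to an entire function by
$$s_c(z)=1-x_c\binom z{x_c}\int_0^{p_c}u^{x_c-1}(1-u)^{z-x_c}\,du.$$
By the beta-integral formula for binomial tails, this agrees with $s_c(t)$ at nonnegative integers.

Let $\varrho=m\ell^\alpha/8$. Then $p_c\varrho\le1/8$, and $\varrho\ge2m$ for small $\varepsilon$. On $|z|\le\varrho$ we have $|\binom z{x_c}|\le\varrho^{x_c}$ and $|(1-u)^{z-x_c}|\le e^{4p_c\varrho}<2$. Hence
$$|1-s_c(z)|\le2(p_c\varrho)^{x_c}\le1/4.$$
So $G(z)=\sum_{c\text{ slow}}\log s_c(z)$ is holomorphic on this disc. By (7),
$$|G(z)|\le4\sum_{c\text{ slow}}(p_c\varrho)^{x_c}\le B:=4(4L)^L\ell^{3/2}.$$

Write $G(z)=\sum_jg_j(z/\varrho)^j$. The coefficients are real, and Cauchy's estimate gives $|g_j|\le B$. For $t\le m$ we have $t/\varrho\le8\ell^{-\alpha}\le1/2$. The terms with $j\ge J$ therefore contribute at most $2B(8\ell^{-\alpha})^J$. This is at most $\varepsilon/4$ for some $J=O_L(\ell/\ln\ell)$. The label finally records $\lfloor4g_j/\varepsilon\rfloor$ for each $j<J$.

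**Accuracy and count.** Take two configurations with the same label and an integer $t\le m$. Their values of $G(t)$ are nonpositive and differ by at most $\frac\varepsilon4\sum_j2^{-j}+2\cdot\frac\varepsilon4=\varepsilon$. Their fast factors are identical and lie in $[0,1]$. So their survival probabilities differ by at most $\varepsilon$. The number of labels with $m\ge L$ is at most
$$(T+1)\,L^{O_L(\ell^{3/2})}\,(8B/\varepsilon+2)^J=\exp\big(O_L(\ell^2/\ln\ell)\big).\qquad∎$$

### C.3 Proof of the upper bound in Theorem 2 and of Proposition 1

Use the partition from Lemma 8. By (1), $\operatorname{osc}_X(\gamma)\le\varepsilon+\gamma^{T+1}$ for $\gamma<1$, and $\operatorname{osc}_X(1)=0$. On $[0,1)$, each $\gamma^{(a)}$ has density at most 2. Thus $\mathbb E\operatorname{osc}_X(\gamma^{(a)})\le3\varepsilon$.

By Lemma 7, $\exp(O_L(\ell^2/\ln\ell))$ windows give regret $O(e^{-\ell})$. Take $\ell=b\sqrt{\ln W\ln\ln W}$. For large $W$, we have $\ell^2/\ln\ell\le2b^2\ln W$. If $b>0$ is small enough in terms of $L$, the number of windows is at most $W$. This proves Theorem 2.

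If $\gamma$ is fixed, only two discounts occur across the three AI actions. Rounding $\varphi_x$ at both to multiples of $\varepsilon$ gives $O(\varepsilon^{-2})$ parts. Lemma 7 then proves Proposition 1. ∎

## Appendix D: Proof of Theorem 4

Let $a_1,\dots,a_C$ be positive integers with sum $\bar a$, and let $0\le a^*<\bar a$ be an integer. Write $a(B)=\sum_{c\in B}a_c$. Counting the sets with $a(B)\le a^*$ is the #P-hard problem #KNAPSACK (see [13]).

For $1\le m\le C$, let $Z$ be the number of $m$-element sets with $a(B)>a^*$. By binary search and summation over $m$, it suffices to decide whether $Z\ge K$ for a given $K\in\{1,\dots,2^C\}$. We may assume $C$ is large. All implied constants below are absolute.

**The instance.** Set $N=1$, $p_0=1$ and
$$\zeta=8^{-C},\qquad p=\zeta^2/\bar a,\qquad p_c=p\Big(1+\frac{\zeta a_c}{\bar a}\Big),\qquad\vartheta=p\Big(m+\frac{\zeta(a^*+\frac12)}{\bar a}\Big).$$

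The human has $\gamma=1/2$, $r_b=-3$, $r_g=2$ and $r_d=1$. The effects are $\Delta_\gamma=0.3$ and $\Delta_b=2+\vartheta$. Under actions $0$ and $a_\gamma$ we have $V^g(1)<0$, so the human skips. Under $a_b$ we have $V^g(1)=\vartheta$.

The AI has discount $1/2$. It receives $2$ at the goal, $-2$ per intervention, $0$ for doing nothing, and $-\Lambda$ at disengagement, where
$$\Lambda=\big((K-\tfrac12)\,m\,p^{m+1}\big)^{-1}.$$
All these numbers have polynomial bit length.

**Where the intervention works.** Identify a state with $B=\{c:x_c=1\}$, and write $\varphi_B$ for $\varphi_x(1/2)$. In $t$ skips, an advance on a chain in $B$ causes disengagement. Any other way to disengage needs at least two advances. Hence
$$\Pr(\tau\le t)=t\sum_{c\in B}p_c+O(t^2C^2p^2).$$
Since $\varphi_B=\sum_t2^{-t-1}\Pr(\tau\le t)$, we obtain
$$\varphi_B=p\Big(|B|+\frac{\zeta a(B)}{\bar a}\Big)+O(C^2p^2).$$
The error is $o(p\zeta/\bar a)$. So $a_b$ fails exactly when $|B|>m$, or when $|B|=m$ and $a(B)>a^*$. Call these states *lost*. Every superset of a lost state is lost.

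**The AI's costs.** We work with costs, the negatives of values. A successful intervention has net cost $2-\frac12\cdot2=1$. An unsuccessful one is strictly worse than doing nothing. All costs are nonnegative.

A lost state has cost $\Lambda\varphi_B$. At any other $B\ne\emptyset$, doing nothing costs at least $p\Lambda/2>1$, so the optimal cost is 1.

Now consider $B=\emptyset$. A skip leads to $B$ with probability $q_B=\prod_{c\in B}p_c\prod_{c\notin B}(1-p_c)$. Doing nothing once, and then intervening wherever this works, costs $(1+\Gamma)/2$, where
$$\Gamma=\sum_{B\text{ lost}}q_B(\Lambda\varphi_B-1).$$
By the Bellman equation, $a_b$ is uniquely optimal at $\emptyset$ if $\Gamma>1$, and action $0$ is uniquely optimal if $\Gamma<1$.

**Reading off the count.** Each of the $Z$ lost sets of size $m$ has $q_B\varphi_B=mp^{m+1}(1+O(C\zeta))$. Larger sets contribute $O(2^CCp^{m+2})$ in total to $\sum q_B\varphi_B$. Finally, $\sum_{B\text{ lost}}q_B\le2Cp$. Since $Z,K\le2^C$,
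$$\Gamma=\frac{Z+O(C2^C\zeta)}{K-\frac12}=\frac{Z+o(1)}{K-\frac12}.$$
So the optimal action at $\emptyset$ is unique, and it is $a_b$ exactly when $Z\ge K$. ∎
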